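\documentclass[10pt]{article}
\usepackage[a4paper, margin=2cm]{geometry}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\sL}{\mathsf L}
\newcommand{\sR}{\mathsf R}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Streaming Tensor Train Approximation with Mixed Oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The streaming tensor train approximation (STTA) sketches every unfolding of a tensor from both sides, under the proviso that the wider sketch is always on the same side. For a matrix, the side does not affect the error bound. We determine what happens for a tensor when the side may change from one unfolding to the next, so that the choices form a word in the letters $\sL$ and $\sR$. We consider Gaussian sketches with $r$ columns on one side and more than $2r$ on the other, for fixed and sufficiently large $r$. Up to factors polynomial in the order of the tensor, the worst-case quasi-optimality constant is governed by two different statistics of the word. In probability, it is exponential in the largest $m$ such that $\sR^m\sL^m$ is a subsequence. In mean square, it is exponential in the distance from the first $\sR$ to the last $\sL$. Thus $\sL^m\sR^m$ is safe, $\sR^m\sL^m$ can lose an exponential factor with probability close to one, and a single misplaced letter can ruin the mean squared error. No amount of oversampling removes these effects.
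\end{abstract}

\section{Introduction}

This work examines a hypothesis in the streaming tensor train approximation (STTA) of Kressner, Vandereycken and Voorhaar~\cite{KVV}, a one-pass method for compressing a tensor $\T\in\R^{n_1\times\cdots\times n_d}$ into the tensor train (TT) format~\cite{Os}.

STTA extends the generalized Nystr\"om (GN) approximation $A\approx AX(Y^\top AX)^\dagger Y^\top A$ of a matrix~\cite{CW,TYUC,Na}. For GN to be accurate, one of the two random dimension reduction matrices (DRMs) $X$ and $Y$ should have more columns than the other. Transposing $A$ exchanges their roles, so the same error bound holds for either choice. STTA has a pair $X_\mu,Y_\mu$ at each of the $d-1$ bonds of the train, and~\cite{KVV} requires that the same choice be made at all of them. \emph{Can the oversampled side be chosen separately at each bond?}

There is a reason to want this freedom. If $Y_\mu$ and $X_\mu$ have $r^L_\mu$ and $r^R_\mu$ columns, the sketch stored for mode $\mu$ has size $r^L_{\mu-1}\times n_\mu\times r^R_\mu$. Oversampling on the right at bond $\mu-1$ and on the left at bond $\mu$ makes this sketch as small as the TT core computed from it, which is attractive when $n_\mu$ is large.

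We answer the question for independent Gaussian DRMs. At each bond, one DRM has $r$ columns and the other has at least $2r+1$. We write $\sL$ if the wide one is the left DRM $Y_\mu$, and $\sR$ otherwise. This gives a \emph{side word} of length $d-1$, to which we attach two numbers:
\begin{itemize}
\item the \emph{depth} $m$ is the largest integer such that $\sR^m\sL^m$ is a (not necessarily contiguous) subsequence;
\item the \emph{span} $\Delta$ is the number of letters that remain after deleting all leading $\sL$'s and all trailing $\sR$'s.
\end{itemize}
Fix $r\ge r_0$, where $r_0$ is an absolute constant, and compare the error of STTA with the best error at any TT rank between $1$ and $r-3$. Up to factors polynomial in $d$, we show that the worst-case ratio is $e^{\Theta(m)}$ for the median error (Theorems~\ref{thm:up-prob} and~\ref{thm:low-prob}) and $e^{\Theta(\Delta)}$ for the root mean squared error (Theorems~\ref{thm:up-ms} and~\ref{thm:low-ms}). A family of side words therefore has a polynomial guarantee in probability exactly when $m=O(\log d)$, and in mean square exactly when $\Delta=O(\log d)$. The exponential rates in our upper bounds depend on $r$. Those in the lower bounds depend neither on $r$ nor on the amount of oversampling. Some examples follow.

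\begin{center}
\begin{tabular}{lccll}
\toprule
side word & depth & span & median error & mean squared error\\
\midrule
$\sL^a\sR^b$ & $0$ & $0$ & polynomial & polynomial\\
$\sL^a\sR\sL\sR^b$ & $1$ & $2$ & polynomial & polynomial\\
$\sR\sL^{d-2}$ & $1$ & $d-1$ & polynomial & exponential\\
$\sR^a\sL^a$ & $a$ & $2a$ & exponential & exponential\\
$(\sR\sL)^a$ & $\lceil a/2\rceil$ & $2a$ & exponential & exponential\\
\bottomrule
\end{tabular}
\end{center}
The second and fourth words both shrink the sketch of one interior mode, but only the second does so safely.

The earlier analyses known to us all orient the oversampling consistently. The bound in~\cite{KVV} covers the words $\sL^{d-1}$ and $\sR^{d-1}$. The two-sided rounding method of Al Daas et al.~\cite{AlDaas} and the sequential method of Yu et al.~\cite{Yu} also keep to one side. Bucci and Verzella~\cite{BV} extend STTA to trees and place every wide DRM on the side facing away from a root, which on a path corresponds to $\sL^a\sR^b$. Recent work gives sharp bounds for GN on matrices~\cite{EW} and guarantees for DRMs with TT structure~\cite{CDF}. We know of no earlier upper or lower bound for a word in which an $\sR$ precedes an $\sL$.

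Words of depth zero are the easy case. With $2r+1$ columns on the wide side, a GN projector is a contraction in mean square. This is the regime in which Sun et al.~\cite{Sun} analyze one-pass Tucker approximation, and we work in it throughout so that any exponential growth is due to the side word. Together with the telescoping argument of~\cite{KVV}, the contraction gives a bound linear in $d$. For other words we need two new ingredients. The first is a pair of estimates for a GN projector that acts from the wrong side (Section~\ref{sec:gn}). The second is a family of tensors, defined by network flows, on which STTA moves energy into directions with ever smaller singular values (Section~\ref{sec:flow}).

\subsection{Notation and preliminaries}

The letters $c,C$ denote positive absolute constants that may change from line to line. Gaussian matrices have independent standard normal entries. We write $|x|$ for the Euclidean norm and $\tau_k(A)$ for the Frobenius distance from $A$ to the matrices of rank at most $k$. The unfolding $\T^{\le\mu}$ has the first $\mu$ modes as its row index. The distance from $\T$ to the tensors with all TT ranks at most $k$ is $\dist_k(\T)$. Clearly $\tau_k(\T^{\le\mu})\le\dist_k(\T)$.

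We use Vidal's canonical form~\cite{Vi}, in the version with inverted singular values~\cite{SW}. For $\T\neq0$, let $\T^{\le\mu}=U_\mu\Sigma_\mu V_\mu^\top$ be compact SVDs, with the singular values in any order. Put $U_0=V_d=1$ and $\Sigma_0=\Sigma_d=\|\T\|_F$. Fixing the $\mu$th index of $\T$ to be $i$ gives a matrix $T_\mu[i]$ of size $(n_1\cdots n_{\mu-1})\times(n_{\mu+1}\cdots n_d)$. Its columns lie in the range of $U_{\mu-1}$ and its rows in the range of $V_\mu$, so that
\begin{equation}\label{eq:K}
T_\mu[i]=U_{\mu-1}K_\mu[i]V_\mu^\top,\qquad \sum_iK_\mu[i]^\top K_\mu[i]=\Sigma_\mu^2,\qquad \sum_iK_\mu[i]K_\mu[i]^\top=\Sigma_{\mu-1}^2
\end{equation}
for suitable matrices $K_\mu[i]$. From $U_\mu=\T^{\le\mu}V_\mu\Sigma_\mu^{-1}$ and induction, the rows of $U_\mu$ are $K_1[i_1]\Sigma_1^{-1}\cdots K_\mu[i_\mu]\Sigma_\mu^{-1}$, and
\begin{equation}\label{eq:canon}
\T[i_1,\dots,i_d]=K_1[i_1]\,\Sigma_1^{-1}K_2[i_2]\,\Sigma_2^{-1}\cdots\Sigma_{d-1}^{-1}K_d[i_d].
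\end{equation}
Conversely, suppose that matrices $K_\mu[i]$ and positive diagonal matrices $\Sigma_\mu$ satisfy the last two identities in~\eqref{eq:K}. Then the partial products from either end form matrices $U_\mu,V_\mu$ with orthonormal columns, and~\eqref{eq:canon} is a canonical form of the tensor that it defines.

\section{The generalized Nystr\"om projector}\label{sec:gn}

We first treat a single bond. Let $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$ be positive definite, and let $X\in\R^{n\times r}$ and $Y\in\R^{n\times w}$ be independent Gaussian matrices with $w\ge2r+1$. The GN approximation of $\Sigma$ is $P\Sigma$, where
\begin{equation}\label{eq:P}
P=\Sigma X(Y^\top\Sigma X)^\dagger Y^\top .
\end{equation}
If $n\le r$, then $P=I$ almost surely and the upper bounds of this section are trivial. We therefore assume $n>r$.

The following facts are standard~\cite{HMT,TYUC}. Let $\Pi=QQ^\top$ be the orthogonal projector onto the range of $\Sigma X$, with $[Q\ Q_\perp]$ orthogonal. Then
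\begin{equation}\label{eq:split}
P=\Pi+QZ_1^\dagger Z_2Q_\perp^\top,
\end{equation}
where $Z_1=Y^\top Q$ and $Z_2=Y^\top Q_\perp$ are Gaussian and independent of each other and of $X$. Since $\E(Z_1^\top Z_1)^{-1}=I/(w-r-1)$, fixed vectors $x,y$ satisfy
\begin{equation}\label{eq:entry}
\E\big[(x^\top Py)^2\mid X\big]=(x^\top\Pi y)^2+\frac{|\Pi x|^2\,|(I-\Pi)y|^2}{w-r-1}.
\end{equation}
Summing over $x$ in an orthonormal basis and using $w-r-1\ge r$ gives, for every fixed matrix $B$,
\begin{equation}\label{eq:contract}
\E\|PB\|_F^2\le\|B\|_F^2,\qquad \E\|(I-P)B\|_F^2\le2\E\|(I-\Pi)B\|_F^2 .
\end{equation}
Finally, orthogonal projection onto the range of a Gaussian sketch with $\ell\ge k+2$ columns has mean squared error at most $(1+\frac{k}{\ell-k-1})\tau_k(\Sigma)^2$; see the proof of~\cite[Theorem~10.5]{HMT}. In all upper bounds we assume $r\ge5$. With $\tau=\tau_{r-3}(\Sigma)$, we obtain
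\begin{equation}\label{eq:gn}
\E\|P\Sigma-\Sigma\|_F^2\le r\tau^2 .
\end{equation}

When the wide DRM is on the right, the GN approximation is $\Sigma P^\top=P^\sharp\Sigma$ with $P^\sharp:=\Sigma P^\top\Sigma^{-1}$. Lemma~\ref{lem:leak} below shows that the second moments of $P^\sharp$ are not bounded uniformly in $\Sigma$. A fractional moment is.

\begin{lemma}\label{lem:half}
For every fixed matrix $B$, we have $\E\|P^\sharp B\|_F^{1/2}\le Cr\,\|B\|_F^{1/2}$.
\end{lemma}
\begin{proof}
With $A=\Sigma YY^\top\Sigma$, we have $P^\sharp=AX(X^\top AX)^{-1}X^\top=\sum_{\ell=1}^rf_\ell x_\ell^\top$. Here $x_\ell$ is the $\ell$th column of $X$, and $f_\ell$ is the unique vector in the range of $AX$ with $X^\top f_\ell=e_\ell$. Let $X'$ consist of the other columns and put $A_\ell=A-AX'(X'^\top AX')^{-1}X'^\top A$. This matrix is positive semidefinite, nonzero and independent of $x_\ell$, and $A_\ell X'=0$. Hence
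\[
f_\ell=\frac{A_\ell x_\ell}{x_\ell^\top A_\ell x_\ell},\qquad |f_\ell|^2\le\frac{\|A_\ell\|_2}{x_\ell^\top A_\ell x_\ell}\le\frac1{g^2},
\]
where the standard normal variable $g$ is the component of $x_\ell$ along a leading eigenvector of $A_\ell$. By H\"older's inequality,
\[
\E\|f_\ell x_\ell^\top B\|_F^{1/2}\le\big(\E|g|^{-2/3}\big)^{3/4}\big(\E|B^\top x_\ell|^2\big)^{1/4}=C\|B\|_F^{1/2}.
\]
Sum over $\ell$, using the subadditivity of the square root.
\end{proof}

Second moments become bounded if the singular values are shared equally between the two sides.

\begin{lemma}\label{lem:second}
Let $W$ be either $\Sigma^{-1/2}P\Sigma^{1/2}$ or its transpose, and let $D=W-I$. There is $\Lambda=Cr^3$ such that, for every fixed symmetric $H$,
\[
\|\E W^\top HW\|_F\le\Lambda\|H\|_F,\qquad \|\E D\Sigma D^\top\|_F\le\Lambda\tau,\qquad \|\E W^\top\Sigma W-\Sigma\|_F\le\Lambda\tau .
\]
\end{lemma}
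\begin{proof}
We take $W=\Sigma^{-1/2}P\Sigma^{1/2}$ and prove the bounds for $W$ and $W^\top$ together. Define $N_{ij}=\E W_{ij}^2=(\sigma_j/\sigma_i)\E P_{ij}^2$ for $i\ne j$, and $N_{ii}=0$. The main step is to bound $N$ entrywise by a matrix of rank one.

\emph{Leaving out a column.} We use a device familiar from error estimation for the randomized SVD~\cite{ET}. Let $\Pi_\ell$ be the orthogonal projector onto the span of all columns of $\Sigma X$ except the $\ell$th. Put
\[
B_\ell=(I-\Pi_\ell)\Sigma,\qquad \nu_{\ell j}=|(I-\Pi_\ell)e_j|^2,\qquad \beta_\ell^2=\|B_\ell\|_F^2=\sum_j\sigma_j^2\nu_{\ell j}>0 .
\]
These quantities are independent of $x_\ell$, and $\E\beta_\ell^2\le r\tau^2$ by the bound quoted before~\eqref{eq:gn}. The $\ell$th row of $(\Sigma X)^\dagger$ is $b_\ell^\top/|b_\ell|^2$ with $b_\ell=B_\ell x_\ell$, so
\[
e_i^\top\Pi=\sum_\ell\frac{\sigma_iX_{i\ell}}{|b_\ell|}\,\frac{b_\ell^\top}{|b_\ell|}.
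\]
With $t_{i\ell}=\min\{1,\sigma_i|X_{i\ell}|/|b_\ell|\}$, we claim that for $i\neq j$
\begin{equation}\label{eq:loo}
\max\Big\{|\Pi_{ij}|,\ \sqrt{\Pi_{ii}(1-\Pi_{jj})}\Big\}\le\sum_\ell t_{i\ell}\sqrt{\nu_{\ell j}} .
\end{equation}
The left side is at most $\sqrt{1-\Pi_{jj}}\le\min_\ell\sqrt{\nu_{\ell j}}$, which settles the case that some $t_{i\ell}$ equals one. Otherwise, the formula for $e_i^\top\Pi$ gives $\sqrt{\Pi_{ii}}\le\sum_\ell t_{i\ell}$. It also gives the bound on $|\Pi_{ij}|$, because $|e_j^\top b_\ell|\le\sqrt{\nu_{\ell j}}\,|b_\ell|$.

\emph{Averaging over that column.} Let $\tau'=\tau_{r+1}(\Sigma)$. Since $B_\ell-\Sigma$ has rank at most $r-1$, the eigenvalues of $B_\ell^\top B_\ell$ sum to at least $\tau'^2$ even after any two are removed. Their elementary symmetric polynomials therefore satisfy $s_1=\beta_\ell^2$, $2s_2\ge s_1\tau'^2$ and $3s_3\ge s_2\tau'^2$. For $z>0$ it follows that
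\[
\det(I+zB_\ell^\top B_\ell)\ge zs_1+z^2s_2+z^3s_3\ge z\beta_\ell^2(1+z\tau'^2/4)^2 .
\]
Put $A=B_\ell^\top B_\ell+\sigma_i^2e_ie_i^\top$, so that $t_{i\ell}^2\le2\sigma_i^2X_{i\ell}^2/(x_\ell^\top Ax_\ell)$. Using $2/y=\int_0^\infty e^{-zy/2}dz$ and integrating over $x_\ell$ gives
\[
\E_{x_\ell}t_{i\ell}^2\le\int_0^\infty\frac{\sigma_i^2\,[(I+zA)^{-1}]_{ii}}{\sqrt{\det(I+zA)}}\,dz
\le\int_0^\infty\frac{\sigma_i^2\,dz}{\beta_\ell\sqrt z\,(1+z\sigma_i^2)(1+z\tau'^2/4)}\le\frac{2\pi\sigma_i\omega_i}{\beta_\ell},
\]
where $\omega_i=\min\{1,\sigma_i/\tau'\}$, read as $1$ if $\tau'=0$. In the last step we dropped one of the two factors in parentheses and used $\int_0^\infty z^{-1/2}(1+hz)^{-1}dz=\pi/\sqrt h$.

By~\eqref{eq:entry}, \eqref{eq:loo} and Cauchy--Schwarz, $\E P_{ij}^2\le2r\sum_\ell\E[\nu_{\ell j}t_{i\ell}^2]$ for $i\ne j$. Hence
\[
N_{ij}\le4\pi r^2\omega_iv_j,\qquad v_j:=\E[\sigma_j\nu_{1j}/\beta_1].
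\]
We have $|\omega|^2\le r+2$. The formula for $\beta_1^2$ and $\nu_{1j}\le1$ give $|v|\le1$ and $\sum_jv_j\sigma_j=\E\beta_1\le\sqrt r\,\tau$. Writing $\sigma$ for the vector of the $\sigma_j$, we conclude that
\begin{equation}\label{eq:N}
\|N\|_2\le Cr^{5/2},\qquad |N\sigma|\le Cr^3\tau .
\end{equation}

\emph{The three bounds.} The law of $W$ is invariant under conjugation by diagonal sign matrices. Consequently
\[
(\E WHW^\top)_{ii}=H_{ii}\E P_{ii}^2+\sum_jN_{ij}H_{jj},\qquad (\E WHW^\top)_{ij}=H_{ij}\E[P_{ii}P_{jj}+P_{ij}P_{ji}]\quad(i\ne j).
\]
All $\E P_{ij}^2$ are at most one by~\eqref{eq:contract}. So the map $H\mapsto\E WHW^\top$ has norm at most $2+\|N\|_2$, and so does its adjoint $H\mapsto\E W^\top HW$. This is the first bound.

By the same symmetry, $\E D$, $\E D^\top\Sigma D$ and $\E D\Sigma D^\top$ are diagonal. The entries of $\E D^\top\Sigma D$ are $y_j=\sigma_j\E|(P-I)e_j|^2\le2\sigma_j$, so that $|y|^2\le2\E\|(P-I)\Sigma\|_F^2\le2r\tau^2$. The entries of $\E D\Sigma D^\top$ are $(N\sigma)_i+\sigma_i\E(P_{ii}-1)^2\le(N\sigma)_i+y_i$. With~\eqref{eq:N}, this proves the second bound. The third follows from $\E W^\top\Sigma W-\Sigma=2\Sigma\E D+\E D^\top\Sigma D$, from its analogue for $W^\top$, and from $\|\Sigma\E D\|_F=\|\E P\Sigma-\Sigma\|_F\le\sqrt r\,\tau$.
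\end{proof}

The next lemma contains the mechanism behind our lower bounds. A direction that carries energy $\varepsilon^2$ in $\Sigma$ carries, on average, energy of order at least $\varepsilon$ in $P\Sigma$.

\begin{lemma}\label{lem:leak}
Let $r\ge1$, $\Sigma=\diag(I_r,\varepsilon)$ and $\kappa(\varepsilon)=\sum_{j\le r}\E P_{r+1,j}^2$. Then $\kappa(\varepsilon)\ge c\sqrt r\,\varepsilon$ for $\varepsilon\le1/\sqrt r$. As $\varepsilon\to0$, we have $\liminf\kappa(\varepsilon)/\varepsilon\ge\sqrt r/2$ and $\liminf\E P_{jj}^2\ge1$ for $j\le r$.
\end{lemma}
\begin{proof}
By~\eqref{eq:entry} we may replace $P$ with $\Pi$. A normal vector to the range of $X$ is uniformly distributed, so $\Pi$ has the law of $I-uu^\top/|u|^2$ with $u=(g,g_0/\varepsilon)$ and $(g,g_0)\in\R^r\times\R$ Gaussian. Thus $\Pi_{jj}\to1$ for $j\le r$. Moreover, $\sum_{j\le r}\Pi_{r+1,j}^2=x^2/(1+x^2)^2$ with $x=g_0/(\varepsilon|g|)$, and hence
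\[
\frac{\kappa(\varepsilon)}\varepsilon\ge\E\int_{\R}\frac{|g|}{\sqrt{2\pi}}\,\frac{x^2}{(1+x^2)^2}\,e^{-\varepsilon^2|g|^2x^2/2}\,dx .
\]
Restricting to $|x|\le1$ and $r/2\le|g|^2\le2r$ gives the first claim. As $\varepsilon\to0$, the right side tends to $\sqrt{\pi/8}\,\E|g|$, and $\E|g|\ge\E\|g\|_1/\sqrt r=\sqrt{2r/\pi}$.
\end{proof}

\section{STTA with mixed oversampling}\label{sec:stta}

Let $X_\mu\in\R^{(n_{\mu+1}\cdots n_d)\times r_\mu^R}$ and $Y_\mu\in\R^{(n_1\cdots n_\mu)\times r_\mu^L}$, for $1\le\mu<d$, be independent Gaussian DRMs, and put $Y_0=X_d=1$. Bond $\mu$ has type $\sL$ if $r^R_\mu=r$ and $r_\mu^L\ge2r+1$, and type $\sR$ if $r^L_\mu=r$ and $r_\mu^R\ge2r+1$. Every bond is assumed to have one of these types. The sketches and the approximation are those of~\cite{KVV}:
\begin{gather*}
\Psi_\mu[i]=Y_{\mu-1}^\top T_\mu[i]X_\mu,\qquad\Omega_\mu=Y_\mu^\top\T^{\le\mu}X_\mu,\\
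\tilde\T[i_1,\dots,i_d]=\Psi_1[i_1]\,\Omega_1^\dagger\,\Psi_2[i_2]\cdots\Omega_{d-1}^\dagger\,\Psi_d[i_d].
\end{gather*}
These formulas make sense for every side word and give TT ranks at most $r$. In the canonical form, the bonds decouple.

\begin{proposition}\label{prop:form}
The tensor $\tilde\T$ is obtained from~\eqref{eq:canon} by replacing each $\Sigma_\mu^{-1}$ with
\begin{equation}\label{eq:M}
M_\mu=\begin{cases}\Sigma_\mu^{-1}P_\mu&\text{for type }\sL,\\ P_\mu^\top\Sigma_\mu^{-1}&\text{for type }\sR,\end{cases}
\end{equation}
where the $P_\mu$ are independent and distributed as in~\eqref{eq:P}, with $\Sigma=\Sigma_\mu$ and $w=\max\{r^L_\mu,r^R_\mu\}$.
\end{proposition}
\begin{proof}
The matrices $\bar X_\mu=V_\mu^\top X_\mu$ and $\bar Y_\mu=U_\mu^\top Y_\mu$, for $1\le\mu<d$, are independent and Gaussian. By~\eqref{eq:K}, we have $\Psi_\mu[i]=\bar Y_{\mu-1}^\top K_\mu[i]\bar X_\mu$. The factor between $K_\mu$ and $K_{\mu+1}$ in $\tilde\T$ is therefore $\bar X_\mu(\bar Y_\mu^\top\Sigma_\mu\bar X_\mu)^\dagger\bar Y_\mu^\top$. Compare this matrix, or its transpose, with~\eqref{eq:P}.
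\end{proof}

In particular, every side word recovers tensors of TT rank at most $r$ exactly. Words differ only in how they treat the remainder.

\subsection{Error analysis}

In this subsection $\tau=\dist_{r-3}(\T)$, so the bounds of Section~\ref{sec:gn} hold at every bond with this $\tau$. For a set $S$ of bonds, let $\T_S$ be obtained by making the replacement~\eqref{eq:M} only for $\mu\in S$. Then $\|\T_{\{\mu\}}-\T\|_F=\|P_\mu\Sigma_\mu-\Sigma_\mu\|_F$.

Suppose that $\mu$ lies to the left of all bonds in $S$. The $\mu$th unfolding of $\T_S-\T$ is then $U_\mu B$ for a matrix $B$ that is independent of $P_\mu$, and the $\mu$th unfolding of $\T_{S\cup\{\mu\}}-\T_{\{\mu\}}$ is $U_\mu\Sigma_\mu M_\mu B$. The mirror statement holds if $\mu$ lies to the right of $S$. In both cases
\begin{equation}\label{eq:add}
\|\T_{S\cup\{\mu\}}-\T\|_F\le\|\hat P_\mu B\|_F+\|P_\mu\Sigma_\mu-\Sigma_\mu\|_F,\qquad\|B\|_F=\|\T_S-\T\|_F .
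\end{equation}
Here $\hat P_\mu=P_\mu$ if we add an $\sL$ on the left or an $\sR$ on the right, which we call a \emph{good} addition. Otherwise $\hat P_\mu=P_\mu^\sharp$ and the addition is \emph{bad}.

\begin{theorem}\label{thm:up-prob}
Let $r\ge5$ and let the side word have depth $m$. For every $\T$ and $0<\delta<1$, with probability at least $1-\delta$,
\[
\|\tilde\T-\T\|_F\le\delta^{-2}\,d\sqrt r\,(Cr)^{4m}\dist_{r-3}(\T).
\]
\end{theorem}
\begin{proof}
Cut the word into a prefix and a suffix. The number of $\sR$'s in the prefix minus the number of $\sL$'s in the suffix starts nonpositive, ends nonnegative, and increases by one whenever the cut moves to the right. At some cut the two numbers are therefore equal, and both are at most $m$. Starting from $S=\emptyset$, add the bonds one at a time, moving outwards from this cut. At most $2m$ additions are bad.

After $t$ additions, put $z_t=\|\T_S-\T\|_F+(d-1-t)\sqrt r\,\tau$, and condition on the bonds added so far. For a good addition, \eqref{eq:add}, \eqref{eq:contract} and~\eqref{eq:gn} give $\E z_{t+1}\le z_t$, and hence $\E z_{t+1}^{1/2}\le z_t^{1/2}$. For a bad addition, Lemma~\ref{lem:half} gives
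\[
\E z_{t+1}^{1/2}\le Cr\|B\|_F^{1/2}+\big((d-1-t)\sqrt r\,\tau\big)^{1/2}\le(Cr+1)z_t^{1/2}.
\]
Thus $\E\|\tilde\T-\T\|_F^{1/2}\le(Cr)^{2m}(d\sqrt r\,\tau)^{1/2}$, and Markov's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:up-ms}
Let $r\ge5$ and let the side word have span $\Delta$. For every $\T$,
\[
\E\|\tilde\T-\T\|_F^2\le d^2r\,(Cr)^{3\Delta}\dist_{r-3}(\T)^2 .
\]
\end{theorem}
\begin{proof}
Let $S$ be the interval of $\Delta$ bonds that defines the span. All other bonds can be attached to $S$ by good additions. By~\eqref{eq:add}, \eqref{eq:contract} and~\eqref{eq:gn}, each of them increases the root mean squared error by at most $\sqrt r\,\tau$. It remains to bound the error of $\T_S$ when $S=[a,b]$ is nonempty.

Normalize $\|\T\|_F=1$, and put $G_\mu[i]=\Sigma_{\mu-1}^{-1/2}K_\mu[i]\Sigma_\mu^{-1/2}$ and $W_\mu=\Sigma_\mu^{1/2}M_\mu\Sigma_\mu^{1/2}$. The entries of $\T$ are $G_1[i_1]\cdots G_d[i_d]$, and the replacement~\eqref{eq:M} inserts $W_\mu$ after $G_\mu[i_\mu]$. Lemma~\ref{lem:second} applies to $W_\mu$ for both types, and we may assume $\Lambda\ge r$.

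The map $\mathcal E_\mu(H)=\sum_iG_\mu[i]^\top HG_\mu[i]$ on symmetric matrices does not increase the Frobenius norm. Indeed, \eqref{eq:K} gives $\mathcal E_\mu(\Sigma_{\mu-1})=\Sigma_\mu$ and $\mathcal E_\mu^*(\Sigma_\mu)=\Sigma_{\mu-1}$. So $\mathcal E_\mu^*\mathcal E_\mu$ preserves the semidefinite order and fixes a positive definite matrix. Its powers are therefore bounded, and its eigenvalues are at most one.

Define $H_a=\Sigma_a$ and $H_{\mu+1}=\mathcal E_{\mu+1}(\E W_\mu^\top H_\mu W_\mu)$. By independence, $H_\mu$ is the expected Gram matrix of the partial products of $\T_S$ that end with $G_\mu$. Lemma~\ref{lem:second} shows that $h_\mu=\|H_\mu-\Sigma_\mu\|_F$ satisfies $h_{\mu+1}\le\Lambda(h_\mu+\tau)$. Since $h_a=0$, we get $h_\mu+\tau\le(\Lambda+1)^{\mu-a}\tau$. The Gram matrix of the unmodified products $G_{\mu+1}\cdots G_d$ is $\Sigma_\mu$. With $D_\mu=W_\mu-I$, it follows that
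\[
\E\|\T_{[a,\mu]}-\T_{[a,\mu-1]}\|_F^2=\big\langle H_\mu,\E D_\mu\Sigma_\mu D_\mu^\top\big\rangle\le\E\|P_\mu\Sigma_\mu-\Sigma_\mu\|_F^2+h_\mu\Lambda\tau\le(\Lambda+1)^\Delta\tau^2 .
\]
Summing the square roots over $\mu\in S$ bounds the root mean squared error of $\T_S$ by $\Delta(\Lambda+1)^{\Delta/2}\tau$.
\end{proof}

\section{Sketching flow tensors}\label{sec:flow}

We now construct tensors on which both kinds of exponential growth occur. A \emph{flow} consists of finite layers of vertices $\mathcal V_0,\dots,\mathcal V_d$, the first and last being singletons, and of nonnegative matrices $\pi_\mu$ indexed by $\mathcal V_{\mu-1}\times\mathcal V_\mu$. We call $\pi_\mu[u,v]$ the mass of the edge $(u,v)$. Mass is conserved at every interior vertex:
\[
\rho_\mu(v):=\sum_u\pi_\mu[u,v]=\sum_u\pi_{\mu+1}[v,u]>0 .
\]
The associated tensor $\T$ has its $\mu$th mode indexed by $\mathcal V_{\mu-1}\times\mathcal V_\mu$, and is defined by~\eqref{eq:canon} with
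\[
K_\mu[(u,v)]=\sqrt{\pi_\mu[u,v]}\;e_ue_v^\top,\qquad\Sigma_\mu=\diag(\rho_\mu)^{1/2}.
\]
Conservation of mass gives~\eqref{eq:K}, so this is a canonical form and the TT ranks are $|\mathcal V_\mu|$. The squared entries of $\T$ form a measure on paths whose edge marginals are the $\pi_\mu$. Its total mass is $\|\T\|_F^2$. The modes may be padded with zeros to any larger size.

We call a multi-index $((u_1,v_1),\dots,(u_d,v_d))$ a \emph{route}, and the square of the corresponding entry of $\tilde\T$ its \emph{weight}. By Proposition~\ref{prop:form}, the weight is
\begin{equation}\label{eq:weight}
\pi_1[u_1,v_1]\,M_1[v_1,u_2]^2\,\pi_2[u_2,v_2]\cdots M_{d-1}[v_{d-1},u_d]^2\,\pi_d[u_d,v_d].
\end{equation}
A route \emph{jumps} if $v_\mu\neq u_{\mu+1}$ for some $\mu$. The tensor $\T$ vanishes on such routes, so their total weight $J$ satisfies
\begin{equation}\label{eq:J}
\|\tilde\T-\T\|_F^2\ge J .
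\end{equation}
At a bond of type $\sR$ we have $M_\mu[v,u]^2=P_\mu[u,v]^2/\rho_\mu(u)$. Read from left to right, \eqref{eq:weight} then gives a simple rule: weight arriving at $v$ moves to $u$ with the factor $P_\mu[u,v]^2$, and is divided among the edges leaving $u$ in proportion to their masses. Bonds of type $\sL$ obey the same rule from right to left.

A layer is \emph{passive} if it has at most $r$ vertices, and \emph{active} otherwise. At a passive layer $P_\mu=I$, whatever the type of the bond. A passive layer can be duplicated, with edge masses $\diag(\rho_\mu)$ between the copies. An interior passive layer can also be removed, by replacing $\pi_\mu$ and $\pi_{\mu+1}$ with $\pi_\mu\diag(\rho_\mu)^{-1}\pi_{\mu+1}$. By~\eqref{eq:weight}, neither operation changes $\|\T\|_F$, $\|\tilde\T\|_F$ or $J$. Hence \emph{active layers that are separated by passive ones can be placed at any prescribed increasing sequence of bonds}. This is why subsequences of the side word matter.

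\subsection{Alternating sides}

The first example works for every rank.

\begin{proposition}\label{prop:alt}
Let $r\ge1$, and suppose that $\sR$ is immediately followed by $\sL$ at $s\ge1$ places of the side word. There are tensors $\T_\varepsilon$ with TT ranks at most $r+1$ such that, as $\varepsilon\to0$,
\[
\frac{\dist_r(\T_\varepsilon)}{\|\T_\varepsilon\|_F}\to0\qquad\text{and}\qquad\liminf\frac{\E\|\tilde\T_\varepsilon\|_F^2}{\|\T_\varepsilon\|_F^2}\ge\Big(\frac54\Big)^s .
\]
\end{proposition}
\begin{proof}
For one pair $\sR\sL$, split a single vertex into $r$ vertices of mass $1$ and one of mass $\varepsilon^2$. Pass each mass to its own vertex in a second layer, and then merge everything into a single vertex. If $P$ and $P'$ belong to the two active layers, the total weight is
\[
\sum_u\frac1{\rho(u)}\Big(\sum_v\rho(v)P[u,v]^2\Big)\Big(\sum_v\rho(v)P'[u,v]^2\Big).
\]
By independence and Lemma~\ref{lem:leak}, each vertex of mass $1$ contributes at least $1-o(1)$ in expectation, and the light vertex contributes at least $r/4-o(1)$. The total mass is $r+\varepsilon^2$. When $s$ such blocks are concatenated, the ratios of expected weight to mass multiply. Deleting all paths through light vertices removes mass at most $s\varepsilon^2$ and leaves TT ranks at most $r$.
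\end{proof}

\subsection{A funnel}

To exploit a long run of equal letters, we collect the energy leaked at several bonds in one vertex of small mass, and then repeat the process at that smaller scale.

Fix $\varepsilon=1/100$, $\theta=9\varepsilon^2$ and $q=r-2\ge4$. Every layer below contains a vertex $o$. The total mass is some $\lambda\ge3$, and all mass that is not mentioned travels from $o$ to $o$. A \emph{stage} of scale $s\le1$ starts from a layer $\{o,a\}$ with $\rho(a)=s$ and has three parts.
\begin{enumerate}
\item The next layer is $\{o,a,b\}$. The mass of $a$ goes to $a$, and $b$ receives mass $\varepsilon^2s$ from $o$.
\item There follow eight \emph{steps}. Each consists of an active layer $\{o,b\}\cup A\cup F$ with $|A|=|F|=q$, and then a layer $\{o,a,b\}$. On entering the active layer, the mass of $a$ is split evenly over $A$, the mass of $b$ goes to $b$, and every vertex of $F$ receives $\varepsilon^2s/q$ from $o$. On leaving it, all of $A$ flows into $a$, and all of $\{b\}\cup F$ flows into $b$.
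\item The last layer is $\{o,a\}$. The mass of $a$ goes to $o$. The mass of $b$, which is now $\theta s$, goes to $a$.
\end{enumerate}
The mass outside $o$ never exceeds $2$, so the construction is valid. Suppose that the eight active layers have type $\sR$. With $P$ the projector of step $t$, and with subscripts denoting blocks, that step carries weight from $a$ to $a$, from $a$ to $b$, and from $b$ to $b$ with factors at least
\[
\alpha_t=\|P_{AA}\|_F^2/q,\qquad\eta_t=\|P_{FA}\|_F^2/q,\qquad\zeta_t=P_{bb}^2,
\]
respectively. The stage thus carries weight from its first $a$ to its last $a$, along routes that jump, with a factor at least
\[
\gamma=\sum_{t=1}^8\alpha_1\cdots\alpha_{t-1}\,\eta_t\,\zeta_{t+1}\cdots\zeta_8 .
\]
The mass shrinks by the factor $\theta$. The point of the construction is that $\gamma$ typically exceeds $\sqrt\theta$.

\begin{lemma}\label{lem:gain}
There is an absolute constant $r_0$ such that $\E(\gamma/\sqrt\theta)^{-1/8}\le1.16^{-1/8}$ for all $r\ge r_0$, all $s$ and $\lambda$, and all sizes of the wide DRMs. In particular, $\E\gamma\ge1.16\sqrt\theta$.
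\end{lemma}
\begin{proof}
We show that, uniformly in $s$, $\lambda$ and $w\ge 2r+1$, each step satisfies
\begin{gather}
\mathbb P\{\alpha_t\ge0.985,\ \eta_t\ge0.0049,\ \zeta_t\ge0.985\}\to1\quad\text{as }r\to\infty,\label{eq:good}\\
\E\alpha_t^{-1/4}\le C,\qquad\E\eta_t^{-1/4}\le C.\label{eq:neg}
\end{gather}
We use the notation of Section~\ref{sec:gn}, and first prove both claims with $\Pi$ in place of $P$.

Let $X_0$ consist of the rows $o$ and $b$ of $X$. The vector $\Sigma XX_0^\dagger e_b/\sigma_b$ lies in the range of $\Pi$ and agrees with $e_b$ in these two coordinates. Since $\E(X_0X_0^\top)^{-1}=I/(r-3)$ and $\sigma_b^2\ge\varepsilon^2s$, we obtain
\[
\E(1-\Pi_{bb})\le\frac{(1+\varepsilon^2)s}{\sigma_b^2(r-3)}\le\frac Cr .
\]

Next restrict $X$ to the $q$-dimensional kernel of $X_0$. The rows in $A$ and $F$ then form independent Gaussian $q\times q$ matrices $X_1$ and $X_2$. Hence the range of $\Pi$ contains the graph of $\varepsilon X_2X_1^{-1}$ in $\R^A\times\R^F$, and the orthogonal projector $\Pi'$ onto this graph differs from $\Pi$ by a matrix of rank two. Let $\tan\varphi_i$ be the singular values of $X_2X_1^{-1}$, and put $\tan\psi_i=\varepsilon\tan\varphi_i$. The squared singular values of $\Pi'_{AA}$ and $\Pi'_{FA}$ are $\cos^4\psi_i$ and $\sin^2\psi_i\cos^2\psi_i$. By interlacing, $\|\Pi_{AA}\|_F^2$ and $\|\Pi_{FA}\|_F^2$ are at least the sums of the $q-2$ smallest of the respective numbers.

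The numbers $\cos^2\varphi_i$ are the eigenvalues of $(X_1^\top X_1+X_2^\top X_2)^{-1}X_1^\top X_1$. We need two classical facts about them. Their empirical distribution converges in probability to the arcsine law on $[0,1]$~\cite{Wa}; equivalently, the $\varphi_i$ become uniformly distributed on $[0,\pi/2]$. Their product is distributed as a product of independent variables $\xi_i\sim\mathrm{Beta}(i/2,q/2)$, $1\le i\le q$~\cite[Section~8.4]{An}. By symmetry, so is $\prod_i\sin^2\varphi_i$.

For uniform $\varphi$ and $\tan\psi=\varepsilon\tan\varphi$, elementary integration gives
\[
\E\sin^2\psi=\frac\varepsilon{1+\varepsilon},\qquad\E\sin^2\psi\cos^2\psi=\frac\varepsilon{2(1+\varepsilon)^2}>0.0049,\qquad\E\cos^4\psi>1-\tfrac32\varepsilon=0.985 .
\]
Together with the first fact, this proves~\eqref{eq:good} for $\Pi$. For~\eqref{eq:neg}, note that $\cos\psi_i\ge\cos\varphi_i$ and $\sin\psi_i\ge\varepsilon\sin\varphi_i$. The inequality between arithmetic and geometric means gives
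\[
\frac{\|\Pi_{AA}\|_F^2}q\ge c\Big(\prod_i\cos^4\varphi_i\Big)^{1/(q-2)},\qquad\frac{\|\Pi_{FA}\|_F^2}q\ge c\Big(\prod_i\sin^2\varphi_i\cos^2\varphi_i\Big)^{1/(q-2)}.
\]
Writing $\xi_i^{-1}=1+\chi_q^2/\chi_i^2$ with independent chi-squared variables shows that $\E\xi_i^{-1/4}\le(Cq/i)^{1/4}$. For $p=1/(2q-4)\le1/4$, Jensen's inequality yields $\E\prod_i\xi_i^{-p}\le(C^qq^q/q!)^p$, which is bounded. With Cauchy--Schwarz, this proves~\eqref{eq:neg} for $\Pi$.

To pass to $P$, consider any of the three blocks $IJ$ and take the inner product of $P_{IJ}$ with $\Pi_{IJ}/\|\Pi_{IJ}\|_F$. By~\eqref{eq:split},
\[
\|P_{IJ}\|_F\ge\big|\,\|\Pi_{IJ}\|_F+z\,\big|,
\]
where $z$ is centered normal given $X$ and $Z_1$, and $\E z^2\le1/(w-r-1)\le1/r$. So~\eqref{eq:good} carries over. A normal variable with mean $1$ and any variance has density at most $1$ on $[-\frac12,\frac12]$. Hence $\E|h+z|^{-1/2}\le Ch^{-1/2}$ for $h>0$ and every centered normal $z$, and~\eqref{eq:neg} carries over too.

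By~\eqref{eq:good}, with probability tending to one we have $\gamma\ge8\cdot0.985^7\cdot0.0049>1.17\sqrt\theta$. By~\eqref{eq:neg}, independence and $\gamma\ge\alpha_1\cdots\alpha_7\eta_8$, we have $\E\gamma^{-1/4}\le C$. Cauchy--Schwarz on the exceptional event now gives $\E(\gamma/\sqrt\theta)^{-1/8}\le1.17^{-1/8}+o(1)$. The bound on $\E\gamma$ follows from Jensen's inequality.
\end{proof}

A \emph{funnel} with $k$ stages starts from the single vertex $o$, sends mass $1$ to a vertex $a$, and continues with stages of scales $1,\theta,\dots,\theta^{k-1}$. It has $8k$ active layers. Its final vertex $a$ has mass $\theta^k$. If the active layers have type $\sR$, this vertex receives weight at least $\gamma_1\cdots\gamma_k$, with independent factors that satisfy Lemma~\ref{lem:gain}.

\subsection{Lower bounds}

In both theorems, the tensor has TT ranks below $2r$ and does not depend on the sizes of the wide DRMs.

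\begin{theorem}\label{thm:low-prob}
Let $r\ge r_0$, let the side word have depth $m\ge8$, and put $k=\lfloor m/8\rfloor$. For every $\lambda\ge3$ there is a tensor $\T$ with $\|\T\|_F^2=\lambda$ and $\dist_1(\T)\le2$ such that
\[
\mathbb P\big\{\|\tilde\T-\T\|_F\ge1.1^k\big\}\ge1-0.99^k .
\]
\end{theorem}
\begin{proof}
Join a funnel with $k$ stages to its mirror image along their common last layer $\{o,a\}$. Place the active layers on a subsequence $\sR^{8k}\sL^{8k}$. The central vertex $a$ receives weight at least $\gamma_1\cdots\gamma_k$ from the left and, by the mirrored rule, at least $\gamma_{k+1}\cdots\gamma_{2k}$ from the right. The central layer is passive and contributes the factor $1/\rho(a)=\theta^{-k}$ to~\eqref{eq:weight}. All routes counted here jump, so
\[
J\ge\prod_{j=1}^{2k}\frac{\gamma_j}{\sqrt\theta}.
\]
By independence, Lemma~\ref{lem:gain} and Markov's inequality,
\[
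\mathbb P\{J<1.1^{2k}\}\le1.1^{k/4}\,\E J^{-1/8}\le(1.1/1.16)^{k/4}\le0.99^k .
\]
The error bound follows from~\eqref{eq:J}.

Keeping only the entry of the path that stays at $o$ gives an approximation of rank one. Every other path uses an edge from $o$ to another vertex. Such edges have mass $1$ at the start, total mass $\theta s$ in a stage of scale $s$, and mass $s$ in its mirror image. Their sum is at most $2/(1-\theta)<4$. Duplicating or removing passive layers does not decrease the mass of the path that stays at $o$, so $\dist_1(\T)\le2$.
\end{proof}

Since $\lambda$ is arbitrary, the loss occurs on tensors whose relative distance to rank one is as small as we like.

\begin{theorem}\label{thm:low-ms}
Let $r\ge r_0$, let the side word have span $\Delta>0$, and put $k=\lfloor\Delta/16\rfloor$. There is a tensor $\T\ne0$ with
\[
\E\|\tilde\T-\T\|_F^2\ge\frac cr\,1.16^k\,\|\T\|_F^2 .
\]
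\end{theorem}
\begin{proof}
The subword that defines the span begins with $\sR$ and ends with $\sL$, and one of the two letters fills at least half of it. So it contains $\sR^{8k}\sL$ or $\sR\sL^{8k}$ as a subsequence. Reversing the order of the modes exchanges these cases, and we consider the first.

Place a funnel with $k$ stages and total mass $\lambda=r^2+\theta^k$ on the letters $\sR$. On the letter $\sL$, place a layer in which $a$ keeps its mass $\theta^k$, while $o$ is split into $r$ vertices of mass $r$. Then merge all vertices. Up to scaling, the singular values of this layer are those of Lemma~\ref{lem:leak} with parameter $\varepsilon'=\sqrt{\theta^k/r}\le1/\sqrt r$. We count the routes that reach $a$ and jump from it to one of the other vertices $u$. Since $M[a,u]^2=P[a,u]^2/\theta^k$, independence gives
\[
\E J\ge\big(1.16\sqrt\theta\big)^k\cdot\frac{\kappa(\varepsilon')}{\theta^k}\cdot r\ge c\,r\,1.16^k .
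\]
The claim follows from~\eqref{eq:J} and $\|\T\|_F^2\le2r^2$.
\end{proof}

\begin{remark}
The loss arises in the assembly of the sketches, and discarding data prevents it. Keep only $r'=\lfloor(r-1)/2\rfloor$ columns of every right DRM. The new sketches are subarrays of the old ones, and the new side word is $\sL^{d-1}$. If $r'\ge5$, Theorem~\ref{thm:up-ms} bounds the root mean squared error by $d\sqrt{r'}\dist_{r'-3}(\T)$. For the tensors of Theorem~\ref{thm:low-prob}, this is at most $2d\sqrt r$.
\end{remark}

\section{Conclusions}

The requirement that STTA oversample on one fixed side cannot simply be dropped. The side may switch once from left to right, and the letters inside a window of bounded length at the switch may be chosen freely. In general, for fixed and sufficiently large rank, the worst-case loss is exponential in the depth of the side word in probability, and exponential in its span in mean square.

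Our results do not determine the bases of these exponentials, which lie between an absolute constant larger than one and a power of $r$. The constant $r_0$ comes from a limit argument and is large; for small ranks, our only lower bound is Proposition~\ref{prop:alt}. Finally, the analysis uses the independence of the DRMs at different bonds, and so does not cover the nested TT DRMs of~\cite{KVV,AlDaas}.

\end{document}
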